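\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\ph}{\widehat{\psi}}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\at}{\widetilde{\alpha}}
\newcommand{\ld}{\dot{\ell}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax dual divergence estimation for censored survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We select a dual divergence estimator from right censored data and derive its
limit law under an arbitrary unknown censoring distribution and any vanishing
proportion of outlying lifetimes. After a bias correction, the estimator gives
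confidence limits which are asymptotically minimax among all estimators, with
the exact constant. For models with a monotone score we find the optimal
influence function in closed form.
\end{abstract}
\maketitle

\section{Introduction}

Reliability studies and clinical trials often describe lifetimes by a parametric
law. Some lifetimes are censored by the end of follow-up, and some do not come
from the model at all. Without censoring, the best compromise between efficiency
and protection against such outliers is obtained by clipping the likelihood
score; see \citet{Huber1968}, \citet{Rieder1980} and \citet{Hampel1986}.

Dual $\phi$-divergence estimators (D$\phi$DE's) are due to \citet{Keziou2003} and
\citet{BK2009}, and their robustness was studied by \citet{TB2011}. They depend on
a convex function $\phi$ and an escort parameter, and involve no smoothing.
\citet{Cherfi2011} adapted them to censored data through the Kaplan--Meier
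estimator. His Theorems 2 and 3 give asymptotic normality at the model, for a
fixed and for an estimated escort. They require the follow-up to cover the
support of the lifetime, two integrability conditions which limit the censoring
in the tail, and three derivatives of the density. With the estimated escort, the
limit variance does not depend on $\phi$ and in general exceeds the information
bound. The choice of a divergence which is optimal for efficiency and robustness
is left there as an open problem.

We solve this problem for shrinking contamination of the lifetime distribution,
with Huber's confidence limits as the criterion. The dual criterion is applied to
stopped or grouped lifetimes, and is selected from the data. The resulting limit
theorem has no support or tail condition on the censoring, requires only
differentiability in quadratic mean, and holds under any contamination proportion
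$\eps_n\to0$. No estimator has asymptotically shorter confidence limits, even if
it uses the true censoring distribution. When $\sqrt n\eps_n\to0$ the information
bound is attained. For a real parameter with monotone score we compute the optimal
influence function for every censoring distribution. In general it is not a
clipped score, and it can be reached by a choice of $\phi$.

Section \ref{S2} defines the estimators and reviews earlier work. The limit law
and the minimax property are the subject of Section \ref{S3}. Section \ref{S4}
gives the closed form and the corresponding divergence, and Section \ref{S5}
treats the exponential model. The Appendix contains all the proofs.

\section{Dual divergences for stopped and grouped lifetimes}\label{S2}

We observe $n$ independent copies of $Z=\min(X,Y)$ and $\delta=1_{\{X\le Y\}}$. The
lifetime $X\in(0,\infty)$ is independent of the censoring time $Y$, whose law $G$
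on $[0,\infty]$ is unknown. Put $\Gb(t)=\Pr(Y\ge t)$. The model
$\{P_\alpha:\alpha\in\Theta\subset\mathbb R^d\}$ has Lebesgue densities $p_\alpha$
and survival functions $S_\alpha$. The actual law of $X$ is
\begin{equation}\label{cont}
Q=(1-\eps_n)P_\vartheta+\eps_nH,
\end{equation}
where $\vartheta$ is to be estimated, $H$ is any probability on $(0,\infty)$, and
$\eps_n\ge0$ is a given sequence tending to $0$.

We write $Qf=\int f\dd Q$, $\osc f=\sup f-\inf f$, and $\|f\|_{\mathbf v}$ for the
total variation of $f$. The Kaplan--Meier estimator is $\Ph$, with survival
function $\Sh$. Its unassigned mass is placed at $+\infty$; all our integrands are
constant near $+\infty$.

For a convex $\phi$ with $\phi(1)=0$ and an escort $\theta\in\Theta$, the
D$\phi$DE of \citet{Cherfi2011} maximizes
\begin{equation}\label{crit}
J(\alpha)=P_\theta\,\phi'(r_\alpha)-\Ph\big[r_\alpha\phi'(r_\alpha)-\phi(r_\alpha)\big],
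\qquad r_\alpha=p_\theta/p_\alpha .
\end{equation}
The same criterion can be formed for the image of the model under a transformation
of $X$. We use two countable families of such criteria.

\emph{The stopped family $\mathcal D_s$}, for $d=1$. Merge $(T,\infty]$ into one
point. This replaces $r_\alpha(x)$ by $S_\theta(T)/S_\alpha(T)$ for $x>T$; call the
new ratio $r^T_\alpha$. Here $T>0$ is rational, $\theta$ is one of two fixed
distinct points of $\Theta$, $\phi(1)=\phi'(1)=0$, and $W(r)=r^2\phi''(r)$ is a
finite sum $\sum_iq_i\beta((r-x_i)/y_i)$. The numbers $q_i>0$ and $x_i>y_i>0$ are
rational, and $\beta$ is a fixed $C^\infty$ density supported by $[-1,1]$. The
score of this criterion is
\[
\psi_\alpha=W(r_\alpha^T)\,\ld_\alpha^T,\qquad
\ld^T_\alpha=-\partial_\alpha\log r^T_\alpha .
\]

\emph{The grouped family $\mathcal D_g$}, for any $d$. Let $u_0,\dots,u_d$ be
positive left-continuous step functions with sum $1$, with finitely many jumps,
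and with rational values and jump points. Send a lifetime $x$ to cell $i$ with
probability $u_i(x)$. Fix any escort and any differentiable strictly convex
$\phi$. With $r_i=P_\theta u_i/P_\alpha u_i$, the criterion is
\begin{equation}\label{group}
J(\alpha)=\sum_{i=0}^d\Ph u_i\Big[\phi(r_i)+\phi'(r_i)\Big(\frac{P_\theta u_i}{\Ph u_i}-r_i\Big)\Big]
\le\sum_{i=0}^d\Ph u_i\;\phi\Big(\frac{P_\theta u_i}{\Ph u_i}\Big).
\end{equation}
Equality holds if and only if $P_\alpha u_i=\Ph u_i$ for all $i$. The score is
$\psi_\alpha=(u_1,\dots,u_d)^\top$, and $T$ denotes the last jump point.

In both families $\psi_\alpha$ is constant on $(T,\infty]$, and the estimating
equation is
\begin{equation}\label{ee}
(\Ph-P_\alpha)\psi_\alpha=0 .
\end{equation}

We now select a member of the family. Fix a normal quantile $z>0$ and integers
$m=m_n\to\infty$ with $m/n\to0$. Put
\[
\kappa_n=\frac{\sqrt n\,\eps_n}{2z},\qquad
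\eta_n=(m^{-1/2}+\eps_n)^{1/2},\qquad B_n=\log(1/\eta_n).
\]
The first $m$ observations form a pilot sample. Let $\Fb_m(t)$ and $F_{1m}(t)$ be
the frequencies of $\{Z\ge t\}$ and $\{Z\le t,\delta=1\}$ in this sample. Let $\at$
minimize, up to $1/m$,
\[
\Delta_m(\alpha)=\sup_t\Big|\int_{(0,t]}S_\alpha\dd F_{1m}-\int_0^t\Fb_m\dd P_\alpha\Big| ,
\]
and let $\mathcal U_n$ be the closed ball with centre $\at$ and radius $\eta_n$.
Let $e_1,\dots,e_d$ be the canonical basis. For $f$ bounded and constant on
$(T,\infty]$, let $\widehat Df$ have the columns
$\eta_n^{-1}(P_{\at+\eta_ne_j}-P_{\at})f$, and for real $f$ put
\[
\widehat\sigma^2(f)=\int_0^T\big\{f(t)-E_{\at}[f(X)\mid X>t]\big\}^2
\frac{S_{\at}(t)}{\Fb_m(t)}\dd P_{\at}(t).
\]
A member is \emph{eligible} if $\Fb_m(T+)\ge1/B_n$, $\psi_{\at}$ is bounded,
$\widehat D\psi_{\at}$ is invertible, and the coordinates of
$\bar\psi_\alpha=(\widehat D\psi_{\at})^{-1}\psi_\alpha$ satisfy
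\[
\osc\bar\psi_{\at,j}\le B_n,\qquad
\|\bar\psi_{\alpha,j}-\bar\psi_{\alpha',j}\|_{\mathbf v}\le B_n|\alpha-\alpha'|
\quad(\alpha,\alpha'\in\mathcal U_n).
\]
In a fixed enumeration, take the first eligible member for which
\begin{equation}\label{select}
\sum_{j=1}^d\big\{\widehat\sigma(\bar\psi_{\at,j})+\kappa_n\osc\bar\psi_{\at,j}\big\}
\end{equation}
is within $1/n$ of its infimum over the eligible members. Write $\ph_\alpha$ for
its normalized score $\bar\psi_\alpha$, and $\ph=\ph_{\at}$.

\emph{The estimator $\ah_n$ is a measurable maximizer over $\mathcal U_n$ of the
selected criterion, with $\Ph$ computed from the last $n-m$ observations.} If
$\mathcal U_n\not\subset\Theta$ or no member is eligible, set $\ah_n=\at$ and
$\ph=0$.

Infinitesimal robustness under censoring goes back to \citet{Samuels1978} and
\citet{Reid1981}. Limit laws for Kaplan--Meier integrals were proved by
\citet{Stute1995} and \citet{Akritas2000}, and for the associated $M$-estimators
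by \citet{Wang1999}. \citet{BBJ2006} and \citet{GBP2017} use density power
divergences, and the latter compute influence functions for the contamination
\eqref{cont}. Efficiency at the model is by itself not new: it holds for maximum
likelihood and for the Hellinger-type estimators of \citet{Yang1991} and
\citet{Ying1992}.

The closest optimality results for censored data known to us are those of
\citet{Basak1993} and \citet{DR2022}, who optimize within classes of $M$-estimators
with bounded influence in the observed pair $(Z,\delta)$. Under \eqref{cont} an
outlier is censored like any other lifetime, which leads to a different
variational problem, and our lower bound concerns all estimators. For complete
data, \citet{Roy2026} optimize a divergence within a class under a breakdown
constraint.

Several of our tools are borrowed. The risk is that of \citet{Huber1968} and
\citet{Rieder1980}, who proved minimax theorems for a real parameter and complete
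data. The duality between a bias--variance programme and a hardest pair of
hypotheses is used by \citet{Donoho1994} and \citet{AK2021}. The small pilot
sample is a device of \citet{Bickel1982}.

\section{Asymptotic properties}\label{S3}

Fix an interior point $\theta_0$ of $\Theta$. Put $P=P_{\theta_0}$,
$S=S_{\theta_0}$, $\Fb=S\Gb$ and $\tau=\sup\{t:\Fb(t)>0\}$. For $f\in L^2(P)$ define
\[
\mu_f(t)=\frac1{S(t)}\int_t^\infty f\dd P,\qquad Rf=f-\mu_f,\qquad
\sigma^2(f)=\int_0^\tau\frac{(Rf)^2}{\Gb}\dd P .
\]
The last quantity is the asymptotic variance of a Kaplan--Meier integral, in the
form given by \citet{Akritas2000}. Our conditions are as follows.
\begin{enumerate}
\item[(R.0)] The map $\alpha\mapsto P_\alpha$ is continuous in total variation, and
differentiable in quadratic mean at $\theta_0$ with score $\ld$.
\item[(R.1)] The matrix $I_G=\int R\ld\,(R\ld)^\top\Gb\dd P$ is nonsingular.
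\item[(R.2)] For each $\eta>0$ there is $T<\tau$ such that
\[
\inf_{|\alpha-\theta_0|\ge\eta}\ \sup_{t\le T}|S_\alpha(t)-S(t)|>0 .
\]
\end{enumerate}
The matrix $I_G$ is the Fisher information of $(Z,\delta)$. Condition (R.2) is an
identifiability condition. Under (R.0) it holds, for instance, if $\Theta$ is
compact and $P_\alpha\neq P$ on $(0,\tau)$ for $\alpha\ne\theta_0$. The law $G$ may
have atoms, bounded support or an arbitrarily light tail.

Let $\Psi$ be the space of bounded Borel functions which are constant on
$(T,\infty)$ for some $T<\tau$. Put $\dot P\psi=P(\psi\ld^\top)$ and
\begin{equation}\label{L}
L_j(\kappa)=\inf\big\{\sigma(\psi)+\kappa\osc\psi:\ \psi\in\Psi,\ \dot P\psi=e_j^\top\big\},
\qquad\kappa\ge0 .
\end{equation}
By Lemma \ref{L1} in the Appendix, $R\psi$ has one and the same limit in
$\mathcal H=L^2((0,\tau),\mathrm dP/\Gb)$ along all minimizing sequences of
\eqref{L}. Let $V_\kappa$ be the Gram matrix of these limits for $j=1,\dots,d$.

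Finally, put $\rho_n=n^{-1/2}+\eps_n$. Let $\mathcal Q_n(M)$ be the set of pairs
$(\vartheta,Q)$ which satisfy \eqref{cont} and $|\vartheta-\theta_0|\le M\rho_n$. In
this section $\ah_n$ is based on $\mathcal D_g$.

\subsection{Asymptotic normality}

\begin{theorem}\label{T1}
Assume {\rm(R.0--2)}. Let the lifetimes have law $Q_n$, where
$(\theta_n,Q_n)\in\mathcal Q_n(M)$ and $M$ is fixed. Then
\begin{equation}\label{exp}
\ah_n-\theta_n=(Q_n-P_{\theta_n})\ph+n^{-1/2}\zeta_n+o_P(\rho_n),
\end{equation}
where, for each $j$,
\begin{equation}\label{oracle}
\frac{\zeta_{nj}}{\sigma(\ph_j)}\overset{d}{\longrightarrow}\mathcal N(0,1),\qquad
\frac{\sigma(\ph_j)+\kappa_n\osc\ph_j}{L_j(\kappa_n)}\overset{P}{\longrightarrow}1 .
\end{equation}
If $\kappa_n\to\kappa<\infty$, then
$\zeta_n\overset{d}{\longrightarrow}\mathcal N(0,V_\kappa)$. If $\sqrt n\eps_n\to0$, then
\[
\sqrt n(\ah_n-\theta_n)\overset{d}{\longrightarrow}\mathcal N(0,I_G^{-1}).
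\]
\end{theorem}

The proof is in Appendix \ref{A2}.

\subsection{Minimax property}

As $H$ varies, the $j$th coordinate of the bias in \eqref{exp} ranges over an
interval of length $\eps_n\osc\ph_j$. We centre this interval by setting
\[
\ah^{\,c}_{nj}=\ah_{nj}-\eps_n\big\{\tfrac12(\sup\ph_j+\inf\ph_j)-P_{\at}\ph_j\big\}.
\]
For an estimator $\check\alpha$ of the $j$th coordinate, let
\[
\mathcal R_{nj}(\check\alpha,c,M)=\sup_{(\vartheta,Q)\in\mathcal Q_n(M)}
\max\big\{{\Pr}_Q(\check\alpha-\vartheta_j>c),\ {\Pr}_Q(\check\alpha-\vartheta_j<-c)\big\}.
\]
Let $\Phi$ be the standard normal distribution function. The next theorem shows
that the smallest margin $c$ compatible with the risk $\Phi(-z)$ is equivalent to
\[
c_{nj}=z\,n^{-1/2}L_j(\kappa_n).
\]

\begin{theorem}\label{T2}
Assume {\rm(R.0--2)} and let $1\le j\le d$.
\begin{enumerate}
\item[(a)] For all $M$ and all $\gamma>1$,
\[
\limsup_n\mathcal R_{nj}(\ah^{\,c}_{nj},\gamma c_{nj},M)\le\Phi(-z).
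\]
\item[(b)] There is $M$ such that, for all $\gamma\in(0,1)$ and all estimators
$\check\alpha_n$, which may depend on $G$ and $\theta_0$,
\[
\liminf_n\mathcal R_{nj}(\check\alpha_n,\gamma c_{nj},M)\ge\Phi(-\gamma z)>\Phi(-z).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{A3}. One estimator is thus optimal for all
coordinates together, whether $\eps_n$ is smaller than, comparable to or larger
than $n^{-1/2}$. The proof of Theorem \ref{T1} also shows that the $j$th term of
\eqref{select}, divided by $L_j(\kappa_n)$, tends to $1$ in probability. The margin
can therefore be estimated.

\section{Optimal choice of the divergence}\label{S4}

We solve \eqref{L} under the following condition, and drop the index $j$.
\begin{enumerate}
\item[(R.3)] $d=1$, $p_{\theta_0}>0$ on $(0,\infty)$, and $\ld$ is nondecreasing.
\end{enumerate}
Let $\mathrm dC=\mathrm dP/(S^2\Gb)$ on $(0,\tau)$. For $k,\lambda>0$ put
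\[
A(t)=P\big(\ld-\ld(t)\big)^+,\qquad v_k=\Gb\,(A-k)^+,\qquad w=\min(v_k,\lambda),
\]
\begin{equation}\label{opt}
\psi_{k,\lambda}(x)=\int_0^x\frac{w}{S^2}\dd P-\frac{w(x)}{S(x)},\qquad
\psi^*=\frac{\psi_{k,\lambda}}{\dot P\psi_{k,\lambda}} .
\end{equation}

\begin{theorem}\label{T3}
Assume {\rm(R.0)}, {\rm(R.1)} and {\rm(R.3)}.
\begin{enumerate}
\item[(a)] Suppose that $\int w^2\dd C>0$. Then $\psi^*$ is bounded and
nondecreasing. It minimizes $\sigma(\psi)$ among the functions which are constant
on $(\tau,\infty)$, take their values in $[\inf\psi^*,\sup\psi^*]$, and satisfy
$P\psi=0$ and $\dot P\psi=1$.
\item[(b)] For each $\kappa>0$ there is exactly one pair $k,\lambda>0$ such that
\begin{equation}\label{kl}
\int(v_k-\lambda)^+\dd C=k=\kappa\Big(\int w^2\dd C\Big)^{1/2}.
\end{equation}
For this pair,
\[
L(\kappa)=\sigma(\psi^*)+\kappa\osc\psi^*=\kappa/k,\qquad V_\kappa=\sigma^2(\psi^*).
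\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{A4}. Part (a) is a censored counterpart of Hampel's
optimality lemma. By part (b), for $\eps_n>0$ the minimax margin is $\eps_n/(2k)$,
where $k$ corresponds to $\kappa_n$.

We have $\mathrm d\psi_{k,\lambda}=-\mathrm dw/S$ and $\mathrm dA=-S\dd\ld$. Hence
the optimal function is flat while $v_k>\lambda$, and flat again once $A\le k$. In
between, if $\ld$ is continuous,
\begin{equation}\label{slope}
\mathrm d\psi_{k,\lambda}=\Gb\dd\ld+\frac{A-k}{S}\dd G .
\end{equation}
Without censoring this is Huber's clipped score. With censoring, the constant $k$
also changes the shape of the sloping part.

When the escort equals $\theta_0$, the weight $W(r_{\theta_0})$ is constant and
$\phi$ has no first order effect. This is the regime of
\citet[Theorem 3]{Cherfi2011}. For any other escort in a model with strictly
monotone likelihood ratio, $\phi$ determines the weight freely. The target is
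\begin{equation}\label{phi}
r^2\phi''(r)=\frac{\psi^*(x)-c}{\ld(x)}\qquad\text{at }r=\frac{p_\theta(x)}{p_{\theta_0}(x)},
\end{equation}
with $c$ chosen so that the numerator and the denominator change sign together.
The monotonicity of $\psi^*$ is what makes $\phi$ convex. The members of
$\mathcal D_s$ approximate this target under the next condition.
\begin{enumerate}
\item[(R.4)] $\Theta$ is an open interval, $\log p_\alpha(x)$ is $C^3$ on
$\Theta\times(0,\infty)$ with $\partial_x\partial_\alpha\log p_\alpha(x)>0$, and
$\alpha\mapsto p_\alpha$ is $C^2$ as a map into $L^1$.
\end{enumerate}
This covers the Weibull, gamma and lognormal scale families with known shape.

\begin{theorem}\label{T4}
Under {\rm(R.0--2)} and {\rm(R.4)}, Theorems \ref{T1} and \ref{T2} also hold for
the estimator based on $\mathcal D_s$.
\end{theorem}

The proof is in Appendix \ref{A5}.

\section{Example}\label{S5}

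Let $P_\alpha$ be exponential with mean $\alpha$, let $\theta_0=1$, and let
$\Gb(t)=e^{-\nu t}$ with $\nu>0$. Then $\ld(x)=x-1$, $R\ld=-1$ and $A(t)=e^{-t}$.
The variance in \citet[Theorem 3]{Cherfi2011} is $\sigma^2(\ld)$. It equals
$1/(1-\nu)$ for $\nu<1$, and is infinite for $\nu\ge1$, that is, from $50\%$
censoring on. With $\eps_n=0$, Theorem \ref{T1} gives the variance $1+\nu$ for
every $\nu$. At $40\%$ censoring the two values are $3$ and $5/3$.

For $\kappa>0$, define $t_1>0$ by $v_k(t_1)=\lambda$ and put $t_2=\log(1/k)$. The
optimal function is constant on $(0,t_1]$ and on $[t_2,\infty)$, and by
\eqref{slope}
\[
\psi_{k,\lambda}'(x)=(1+\nu)e^{-\nu x}-k\nu e^{(1-\nu)x},\qquad t_1<x<t_2 .
\]
Any bounded $\psi$ with $\dot P\psi=1$ and $\sigma(\psi)+\kappa\osc\psi=L(\kappa)$
equals $\psi^*$ almost everywhere, up to a constant. This follows from Lemma
\ref{L1}(ii), applied to the normalized stopped versions of $\psi$, and from
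\eqref{iso}. The scores of power divergence D$\phi$DE's and of density power
divergence estimators are analytic in $x$, and $\psi^*$ is not. They are therefore
strictly suboptimal in \eqref{L} for all values of their tuning parameters. The
same holds for every clipped version of $\ld$, and of the efficient function
$-e^{-\nu x}$.

\section{Concluding remarks}

A dual divergence criterion selected from the data attains the best possible
balance between variance and contamination bias, and not knowing $G$ costs nothing
to first order. As in Huber's theory, the bound $\eps_n$ has to be supplied. The
selection rule was designed for the asymptotic argument, and we have not studied
its computation or its small sample behaviour. Exact minimaxity for a fixed
contamination proportion is not addressed here.

\appendix
\section{Proofs}

We write $B=B_n$ and $\eta=\eta_n$, and $K$ denotes constants which may change
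from line to line. Note that $\rho_n\le\eta^2$ and that $B^K\eta\to0$ for every $K$.
For a signed measure, $\|\cdot\|$ is the total variation norm. The standard
deviation of $f$ under $P$ is $\sd f$.

\subsection{Preliminary results}\label{A1}

Since $P$ is continuous, the identity of \citet{RW1988} and \citet{EJ1990} gives
\begin{equation}\label{iso}
\operatorname{Cov}_P(f,g)=\int Rf\,Rg\dd P,\qquad f,g\in L^2(P).
\end{equation}
Let $S(T)>0$. The stopped function $f^T$ equals $f$ on $(0,T]$ and $\mu_f(T)$ on
$(T,\infty)$. It satisfies $Pf^T=Pf$ and $Rf^T=1_{(0,T]}Rf$, and its values lie in
$[\inf f,\sup f]$. If $a$ is bounded and vanishes on $(T,\infty)$, then
\begin{equation}\label{inv}
f(x)=a(x)-\int_0^x\frac aS\dd P\qquad\text{satisfies}\qquad Pf=0,\quad Rf=a .
\end{equation}
Indeed, $S(x)\int_0^xaS^{-1}\dd P$ has differential $f\dd P$ and vanishes at $0$
and at $\infty$.

The vectors $\dot P1_{(t,\infty)}$, $t<\tau$, span $\mathbb R^d$. To see this, let
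$h$ be orthogonal to all of them. Then $\mu_{h^\top\ld}$ and $h^\top\ld$ vanish
$P$-almost everywhere on $(0,\tau)$, so $h^\top I_Gh=0$ and $h=0$. Choose
$t_1,\dots,t_d<\tau$ which give a basis. Linear combinations of the corresponding
indicators give $\psi^0\in\Psi^d$ with $\dot P\psi^0=\mathrm{Id}$. For any
$\psi\in\Psi$, the function
\begin{equation}\label{corr}
\psi+(e_j^\top-\dot P\psi)\psi^0
\end{equation}
is then feasible in \eqref{L}.

\begin{lemma}\label{L1}
Assume {\rm(R.0--1)}.
\begin{enumerate}
\item[(i)] $L_j$ is continuous on $[0,\infty)$, and $L_j(\kappa)/(1+\kappa)$ is
bounded away from $0$ and $\infty$. As $\kappa\to\infty$, $L_j(\kappa)/\kappa$ tends
to $L_j^\infty=\inf\{\osc\psi:\psi\in\Psi,\dot P\psi=e_j^\top\}$.
\item[(ii)] Along all minimizing sequences of \eqref{L}, $R\psi$ converges in
$\mathcal H$ to the same limit.
\item[(iii)] $V_0=I_G^{-1}$ and $L_j(0)^2=(I_G^{-1})_{jj}$.
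\end{enumerate}
\end{lemma}

\begin{proof}
(i) $L_j$ is a finite infimum of nonnegative nondecreasing affine functions. This
gives the continuity, the upper bound and the limit. By \eqref{iso},
\begin{equation}\label{sd}
(1+\kappa)\sd\psi\le\sigma(\psi)+\kappa\osc\psi,\qquad\psi\in\Psi .
\end{equation}
A feasible $\psi$ has $\sd\psi\ge1/\sd\ld_j$, which gives the lower bound.

(ii) Let $x_i=R\psi_i$ for a minimizing sequence. The norms $\|x_i\|$ in
$\mathcal H$ are bounded away from $0$ and $\infty$. Midpoints are feasible and
$\osc$ is convex, so $\|x_i\|+\|x_l\|-\|x_i+x_l\|\to0$. With $y_i=x_i/\|x_i\|$,
\[
(\|x_i\|+\|x_l\|)^2-\|x_i+x_l\|^2=\|x_i\|\,\|x_l\|\,\|y_i-y_l\|^2 .
\]
Hence $y_i$ converges. By \eqref{iso} the constraint reads
$\langle x_i,\Gb R\ld\rangle_{\mathcal H}=e_j$, so
$1/\|x_i\|=\langle y_i,\Gb R\ld_j\rangle_{\mathcal H}$ converges too. Interlacing
two sequences shows that the limit is unique.

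(iii) By \eqref{inv}, $R\Psi$ is dense in $\mathcal H$. By \eqref{corr}, the images
of the feasible functions are dense in
$\{x:\langle x,\Gb R\ld\rangle_{\mathcal H}=e_j\}$. The element of least norm in
this set is $\Gb\,(I_G^{-1}R\ld)_j$, and these elements have Gram matrix $I_G^{-1}$.
\end{proof}

In the next two lemmas we assume (R.0--2), and the lifetimes have law $Q=Q_n$ as
in Theorem \ref{T1}. Thus $\|Q-P\|=O(\rho_n)$.

\begin{lemma}\label{L2}
The event $E_n=\{|\at-\theta_0|+\|\Fb_m-\Fb\|_\infty\le\eta^{3/2}\}$ has probability
tending to one.
\end{lemma}

\begin{proof}
Put $F_1(t)=\int_0^t\Gb\dd P$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
$\|\Fb_m-\Fb\|_\infty$ and $\|F_{1m}-F_1\|_\infty$ are $O_P(\eta^2)$. Let
\[
D_\alpha(t)=\int_0^t\Gb\,(S_\alpha\dd P-S\dd P_\alpha).
\]
Integration by parts gives
$\sup_\alpha|\Delta_m(\alpha)-\|D_\alpha\|_\infty|=O_P(\eta^2)$. Since
$D_{\theta_0}=0$, it follows that $\|D_{\at}\|_\infty=O_P(\eta^2)$. For $t<\tau$,
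\[
\frac{S_\alpha(t)}{S(t)}-1=\int_0^t\frac{\mathrm dD_\alpha}{\Gb S^2}.
\]
The integrand is nondecreasing, so $|S_\alpha(t)-S(t)|\le2\|D_\alpha\|_\infty/\Fb(t)$.
By (R.2), $\at$ is consistent. The map $\alpha\mapsto(S_\alpha(t_i))_{i\le d}$ has an
invertible derivative at $\theta_0$, and therefore $\at-\theta_0=O_P(\eta^2)$.
\end{proof}

\begin{lemma}\label{L3}
Let $T=T_n$ and $\psi=\psi_n$ be nonrandom, with $\Fb(T)\ge1/(2B)$. Suppose that
each coordinate of $\psi$ is constant on $(T,\infty]$ and has oscillation at most
$B$. Let $\Ph$ be based on $n'=n-m$ observations. Then
\[
\sup_{t\le T}|\Sh(t)-Q(t,\infty)|=O_P\Big(\frac{B^K}{\sqrt n}\Big),\qquad
(\Ph-Q)\psi=\frac1{n'}\sum_i\xi_i+O_P\Big(\frac{B^K}n\Big).
\]
The $\xi_i$ are i.i.d.\ and centred, $|\xi_i|\le B^K$, and
$E\xi_{ij}\xi_{il}=\langle R\psi_j,R\psi_l\rangle_{\mathcal H}+o(1)$.
\end{lemma}

\begin{proof}
Let $S_Q$ and $\Lambda$ be the survival and cumulative hazard functions of $Q$, and
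let $N(t)=\sum_i1_{\{Z_i\ge t\}}$. We use three standard facts, valid with ties
\citep[Chapters 1--3]{FH1991}. First,
\[
\mathsf M_i(t)=\delta_i1_{\{Z_i\le t\}}-\int_{(0,t]}1_{\{Z_i\ge u\}}\dd\Lambda(u)
\]
are orthogonal martingales with predictable variations
$\int1_{\{Z_i\ge u\}}(1-\Delta\Lambda)\dd\Lambda$. Second, with
$\mathsf M=\sum_i\mathsf M_i$, on the event $\{N(T)>0\}$,
\begin{equation}\label{duh}
\frac{\Sh(t)}{S_Q(t)}-1=-\int_{(0,t]}\frac{\Sh(u-)}{S_Q(u)N(u)}\dd\mathsf M(u),
\qquad t\le T .
\end{equation}
Third, by Lenglart's inequality, square integrable martingales starting at $0$
whose predictable variations at $T$ are $O_P(b_n^2)$ are $O_P(b_n)$ uniformly on
$[0,T]$.

For large $n$ we have $\Gb S_Q\ge1/(4B)$ on $[0,T]$, and so $\Lambda(T)\le4B$. Also
\[
\sup_u|N(u)/n'-\Gb(u)S_Q(u-)|=O_P(n^{-1/2}).
\]
Hence $N(T)\ge n'/(8B)$ with probability tending to one. The integral in
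\eqref{duh} then has predictable variation $O_P(B^K/n)$, which proves the first
claim. It follows that
\begin{equation}\label{wt}
\sup_{u\le T}\Big|\frac{n'\Sh(u-)}{N(u)}-\frac1{\Gb(u)}\Big|=O_P(B^Kn^{-1/2}).
\end{equation}

Put $R_Q\psi(u)=\psi(u)-E_Q[\psi(X)\mid X>u]$. On $\{N(T)>0\}$,
\[
(\Ph-Q)\psi=\int_{(0,T]}R_Q\psi(u)\,\frac{\Sh(u-)}{N(u)}\dd\mathsf M(u).
\]
For $\psi=1_{(t,\infty]}$ with $t\le T$ this is \eqref{duh}, and the general case
follows by the monotone class theorem. By \eqref{wt} and Lenglart's inequality, the
expansion holds with $\xi_i=\int_{(0,T]}(R_Q\psi/\Gb)\dd\mathsf M_i$. These
variables are bounded by $B^K$, and
\[
E\xi_{ij}\xi_{il}=\int_{(0,T]}R_Q\psi_j\,R_Q\psi_l\,(1-\Delta\Lambda)\frac{\mathrm dQ}{\Gb}.
\]
On $(0,T]$ both $|R_Q\psi-R\psi|$ and $\Delta\Lambda$ are $O(B^K\rho_n)$, because
$\|Q-P\|=O(\rho_n)$ and $P$ has no atoms. The last integral is therefore
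$\langle R\psi_j,R\psi_l\rangle_{\mathcal H}+O(B^K\rho_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{A2}

Steps 2 to 4 are written so as to cover both families.

\emph{Step 1: the family is large enough.} Call a member \emph{regular} if
$T<\tau$, $\psi_{\theta_0}$ is bounded, $\dot P\psi_{\theta_0}$ is invertible, and
$\alpha\mapsto\psi_\alpha$ is Lipschitz for $\|\cdot\|_{\mathbf v}$ near $\theta_0$.
Put $\psi^\sharp=(\dot P\psi_{\theta_0})^{-1}\psi_{\theta_0}$. We claim that
\begin{equation}\label{rich}
\inf_{\text{regular members}}\ \sum_j\{\sigma(\psi_j^\sharp)+\kappa\osc\psi_j^\sharp\}
=\sum_jL_j(\kappa)\qquad\text{for all }\kappa>0 .
\end{equation}
Each $\psi_j^\sharp$ is feasible, which gives one inequality. For the other, take
$f\in\Psi^d$ with $\dot Pf=\mathrm{Id}$, constant after a rational $T<\tau$.
Approximate each $f_j$ in $L^2(P)$ by rational left-continuous step functions which
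are constant after $T$ and have oscillation at most $\osc f_j+o(1)$. For functions
constant after $T$ we have $\sigma^2\le\sd^2/\Gb(T)$, so $\sigma$ and $\dot P$
converge. A rational affine change turns these step functions into
$u_1,\dots,u_d$, and alters $\psi^\sharp$ only by a constant. This proves
\eqref{rich} for $\mathcal D_g$.

\emph{Step 2: the selected score.} By Lemma \ref{L2} and the independence of the
two subsamples, it suffices to argue conditionally on an arbitrary sequence of
pilot samples in $E_n$. The selected member is then nonrandom.

Write $p=p_{\theta_0}$ and
$p_\alpha-p=2\sqrt p\,(\sqrt{p_\alpha}-\sqrt p)+(\sqrt{p_\alpha}-\sqrt p)^2$.
Integrating $f-Pf$ against this identity and using (R.0), we get, uniformly in
bounded $f$,
\begin{equation}\label{dqm}
(P_\alpha-P)f=\dot Pf\,(\alpha-\theta_0)+o(|\alpha-\theta_0|)\sd f
+O(|\alpha-\theta_0|^2)\osc f .
\end{equation}
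Consequently
\begin{equation}\label{Dhat}
\widehat Df=\dot Pf+o(1)\sd f+O(\eta)\osc f .
\end{equation}

For large $n$ every eligible member has $\Fb(T+)\ge1/(2B)$, and so $T<\tau$. In the
definition of $\widehat\sigma^2$, replacing $(P_{\at},\Fb_m)$ by $(P,\Fb)$ gives
$\sigma^2$. All denominators involved are at least $1/(4B)$. Hence, uniformly over
the eligible members,
\[
|\widehat\sigma^2(\bar\psi_{\at,j})-\sigma^2(\bar\psi_{\at,j})|=O(B^K\eta^{3/2})=o(1).
\]
By \eqref{Dhat}, a fixed regular member is eligible for large $n$, and
$\osc(\bar\psi_{\at,j}-\psi_j^\sharp)\to0$. Comparison with regular members gives
\begin{equation}\label{sum}
\sum_j\{\sigma(\ph_j)+\kappa_n\osc\ph_j\}\le(1+o(1))\sum_jL_j(\kappa_n).
\end{equation}
To check this, pass to a subsequence with $\kappa_n\to\kappa\in[0,\infty]$ and use
Lemma \ref{L1}(i). Apply \eqref{rich} at $\kappa$ if $0<\kappa<\infty$, at an
arbitrarily small value if $\kappa=0$, and at an arbitrarily large value if
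$\kappa=\infty$.

By \eqref{sd} and \eqref{sum}, $\sd\ph_j=O(1)$. Since $\widehat D\ph=\mathrm{Id}$,
\eqref{Dhat} gives $\dot P\ph\to\mathrm{Id}$. The correction \eqref{corr} now shows
that
\[
\sigma(\ph_j)+\kappa_n\osc\ph_j\ge L_j(\kappa_n)-o(1+\kappa_n)
\]
for each $j$. Together with \eqref{sum}, this proves the second part of
\eqref{oracle}. In particular $\sigma(\ph_j)$ is bounded away from zero, and
\begin{equation}\label{size}
n^{-1/2}\sigma(\ph_j)+\eps_n\osc\ph_j=O(\rho_n).
\end{equation}

\emph{Step 3: the linear term.} Apply Lemma \ref{L3} to $\ph$ and put
$\zeta_n=\sqrt n\sum_i\xi_i/n'$. As $B^K=o(\sqrt n)$, Lindeberg's theorem gives the
first part of \eqref{oracle}. Moreover
\[
b_n:=(\Ph-P_{\theta_n})\ph=(Q_n-P_{\theta_n})\ph+n^{-1/2}\zeta_n+o_P(\rho_n),
\]
and $b_n=O_P(\rho_n)$ by \eqref{size}. If $\kappa_n\to\kappa<\infty$, the functions
$\ph_j$ corrected by \eqref{corr} form a minimizing sequence for $L_j(\kappa)$. By
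Lemma \ref{L1}(ii) the covariance of $\xi_i$ tends to $V_\kappa$, so
$\zeta_n\to\mathcal N(0,V_\kappa)$ in law. If $\kappa=0$, then
$\sigma(\ph_j)\to L_j(0)$ and hence $\kappa_n\osc\ph_j\to0$. In that case
$(Q_n-P_{\theta_n})\ph=o(n^{-1/2})$.

\emph{Step 4: the estimating equation.} The function
$\Xi(\alpha)=(\Ph-P_\alpha)\ph_\alpha$ is continuous on $\mathcal U_n$, and
\[
\Xi(\alpha)=b_n+(P_{\theta_n}-P_\alpha)\ph+(\Ph-P_\alpha)(\ph_\alpha-\ph).
\]
By \eqref{dqm} and Step 2, the second term is
$\theta_n-\alpha+o(|\alpha-\theta_n|+\rho_n)$. By integration by parts, each
coordinate of the third term is at most
\[
B\eta\sup_{t\le T}|\Sh(t)-S_\alpha(t)|
\le B\eta\,\{O_P(B^Kn^{-1/2})+K\rho_n+K|\alpha-\theta_n|\}
\]
in absolute value. Thus, uniformly on $\mathcal U_n$,
\begin{equation}\label{Xi}
\Xi(\alpha)=\theta_n-\alpha+b_n+o_P(|\alpha-\theta_n|+\rho_n)=\at-\alpha+o_P(\eta).
\end{equation}
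With probability tending to one, $\alpha\mapsto\alpha+\Xi(\alpha)$ maps
$\mathcal U_n$ into itself, and $\Xi$ then has a zero by Brouwer's theorem. By
\eqref{Xi}, every zero satisfies $\alpha-\theta_n=b_n+o_P(\rho_n)$.

\emph{Step 5: the maximizer.} For $\mathcal D_g$, \eqref{group} shows that if $\Xi$
has a zero in $\mathcal U_n$, then every maximizer of $J$ over $\mathcal U_n$ is a
zero. This proves \eqref{exp}. The other assertions follow from Step 3 and Lemma
\ref{L1}(iii).\qed

\subsection{Proof of Theorem \ref{T2}}\label{A3}

(a) It is enough to consider an arbitrary sequence in $\mathcal Q_n(M)$, and to
condition on the pilot sample as above. We have
$(Q_n-P_{\theta_n})\ph_j=\eps_n(H\ph_j-P_{\theta_n}\ph_j)$ and
$(P_{\at}-P_{\theta_n})\ph_j=O(B\eta^{3/2})$. Therefore
\[
|\ah^{\,c}_{nj}-\theta_{nj}-n^{-1/2}\zeta_{nj}|\le\tfrac12\eps_n\osc\ph_j+o_P(\rho_n).
\]
By \eqref{oracle}, $zn^{-1/2}\sigma(\ph_j)+\frac12\eps_n\osc\ph_j\sim c_{nj}$. By
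Lemma \ref{L1}(i), $c_{nj}\ge\rho_n/K$. For $\gamma>1$, the two error probabilities
are thus at most $\Pr(\pm\zeta_{nj}>z\sigma(\ph_j))+o(1)$, which tends to $\Phi(-z)$.

(b) If $S(\tau)>0$, then $Y\le\tau$ almost surely. In this case let $\pi$ move the
mass of a signed measure on $(\tau,\infty)$ to the point $\tau+1$. If $S(\tau)=0$,
let $\pi$ be the identity and put $f^\tau=f$. The law of $(Z,\delta)$ depends on $Q$
only through $\pi Q$, and $\|\pi(fP)\|=P|f^\tau|$.

\emph{Step 1: duality.} Let $a\ge0$ and $b>0$. Then
\[
\mathsf N(y)=\inf\{a\sigma(\psi)+b\osc\psi:\psi\in\Psi,\ \dot P\psi=y^\top\}
\]
is a seminorm on $\mathbb R^d$, bounded by $K(a+b)|y|$. A supporting linear form at
$e_j$ gives $h\in\mathbb R^d$ with $h_j=\mathsf N(e_j)$, $|h|\le K(a+b)$ and
\[
P(\psi\,h^\top\ld)\le a\sigma(\psi)+b\osc\psi,\qquad\psi\in\Psi .
\]
Let $\mathcal G=\{g\in\Psi:Pg=0,\ \int(Rg)^2\Gb\dd P\le a^2\}$. We claim that
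\begin{equation}\label{dist}
\inf_{g\in\mathcal G}P|h^\top\ld^\tau-g|\le2b .
\end{equation}
The set $\mathcal G$ is convex. By the Hahn--Banach theorem, the left side is the
supremum of $P(\psi\,h^\top\ld)-\sup_{g\in\mathcal G}P(\psi g)$ over the functions
$|\psi|\le1$ which are constant on $(\tau,\infty)$. Fix such a $\psi$, and $T<\tau$.
By \eqref{inv} there is $g\in\mathcal G$ with
$Rg=aR\psi^T/(\Gb\sigma(\psi^T))$ on $(0,T]$ and $Rg=0$ after $T$; take $g=0$ if
$\sigma(\psi^T)=0$. By \eqref{iso}, $P(\psi g)=a\sigma(\psi^T)$. Hence
\[
P(\psi^Th^\top\ld)\le\sup_{g\in\mathcal G}P(\psi g)+2b .
\]
As $T\uparrow\tau$, $\psi^T\to\psi$ boundedly and $P$-almost everywhere. This proves
\eqref{dist}.

\emph{Step 2: two hypotheses.} We use two classical facts. Differentiability in
quadratic mean is preserved by measurable maps, the new score being the
conditional expectation of the old one \citep[Appendix A.5]{BKRW1993}. A lifetime
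score $g$ thus becomes $g^Y(X)$, whose variance is $\int(Rg)^2\Gb\dd P$ by
\eqref{iso}. Next, consider a family which is differentiable in quadratic mean at
$0$ with information at most $1$. For any tests of $0$ against $2u/\sqrt n$, the sum
of the two error probabilities has lower limit at least $2\Phi(-u)$
\citep[Chapters 7 and 15]{vdV1998}.

Fix $\gamma'\in(\gamma,1)$, and pass to a subsequence with
$\kappa_n\to\kappa\in[0,\infty]$. We construct $\theta_n=\theta_0+s_nh$ with
$s_nh_j\sim2\gamma'c_{nj}$, and pairs $(\theta_0,Q_n^0)$ and $(\theta_n,Q_n^1)$ in
$\mathcal Q_n(M)$. They will be such that every test between them has error sum at
least $2\Phi(-\gamma'z)-o(1)$.

If $\kappa=0$, take $h=I_G^{-1}e_j/L_j(0)$, $s_n=2\gamma'z/\sqrt n$, $Q_n^0=P$ and
$Q_n^1=P_{\theta_n}$. Since $h_j=L_j(0)$ and $h^\top I_Gh=1$, the requirements hold.

If $0<\kappa<\infty$, apply Step 1 with $(a,b)=(1,\kappa)$ and take
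$s_n=2\gamma'z/\sqrt n$. If $\kappa=\infty$, apply it with $(a,b)=(0,1)$ and take
$s_n=\gamma'\eps_n$. In both cases $s_nh_j\sim2\gamma'c_{nj}$ by Lemma \ref{L1}(i),
and $s_nb\sim\gamma'\eps_n$. By \eqref{dist}, choose $g\in\mathcal G$ with
$P|h^\top\ld^\tau-g|<2b/\gamma'$. For large $n$, $(1+s_ng)P$ is a probability, and
\[
\omega_n=\pi\big(P_{\theta_n}-(1+s_ng)P\big)
\]
has mass zero and norm $s_nP|h^\top\ld^\tau-g|+o(s_n)\le2\eps_n$. Hence
$(1-\eps_n)\omega_n=\eps_n(H_0-H_1)$ for some probabilities $H_0$ and $H_1$. Put
\[
Q_n^0=(1-\eps_n)P+\eps_nH_0,\qquad Q_n^1=(1-\eps_n)P_{\theta_n}+\eps_nH_1 .
\]
Then $\pi Q_n^1=\pi\{(1-\eps_n)(1+s_ng)P+\eps_nH_0\}$. Censored samples from $Q_n^0$
and $Q_n^1$ can therefore be produced from censored samples from $P$ and
$(1+s_ng)P$ by the same randomization: with probability $\eps_n$, replace an
observation by a censored draw from $H_0$. If $a=1$, the two classical facts give
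the required bound. If $a=0$, then $g=0$ almost everywhere and the error sum is $1$.

In all cases $s_n|h|\le M\rho_n$ for large $n$, with $M$ depending only on the
model, $\theta_0$, $G$ and $z$.

\emph{Step 3: conclusion.} For large $n$, $\theta_{nj}-\theta_{0j}>2\gamma c_{nj}$.
Consider the test which rejects $Q_n^0$ when
$\check\alpha_n-\theta_{0j}>\gamma c_{nj}$. Both of its error probabilities are at
most $\mathcal R_{nj}(\check\alpha_n,\gamma c_{nj},M)$. The lower limit of this risk
is thus at least $\Phi(-\gamma'z)$. Let $\gamma'\downarrow\gamma$.\qed

\subsection{Proof of Theorem \ref{T3}}\label{A4}

Under (R.3), $A=-SR\ld$. This function is nonincreasing, $P$-integrable, and tends
to $0$ at infinity. Hence $v_k$ and $w$ are nonincreasing and vanish outside a
bounded interval, and
\[
\int v_k\dd C=\int_0^\tau(A-k)^+S^{-2}\dd P<\infty .
\]
Put $\sigma_*^2=\int w^2\dd C$ and $k'=\int(v_k-\lambda)^+\dd C$.

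\emph{Step 1: an inequality.} For $\psi\in\Psi$ let
\[
w_\psi(t)=-S(t)R\psi(t)=\int_t^\infty(\psi-\psi(t))\dd P .
\]
Then $\sigma^2(\psi)=\int w_\psi^2\dd C$ and $\mathrm d\mu_\psi=w_\psi\Gb\dd C$. By
\eqref{iso}, $\dot P\psi=\int w_\psi\Gb A\dd C$. The decomposition
$\Gb A=w+\Gb\min(A,k)+(v_k-\lambda)^+$ gives
\begin{equation}\label{three}
\dot P\psi=\int w_\psi w\dd C+\int\min(A,k)\dd\mu_\psi+\int w_\psi(v_k-\lambda)^+\dd C .
\end{equation}
The first term is at most $\sigma_*\sigma(\psi)$. The second equals
$\int_0^k\{\mu_\psi(t_y)-P\psi\}\dd y$, where $t_y$ is the length of the interval
$\{A>y\}$. It is thus at most $k(\sup\psi-P\psi)$. In the third term,
$w_\psi\le P\psi-\inf\psi$ everywhere. Therefore
\begin{equation}\label{key}
\dot P\psi\le\sigma_*\sigma(\psi)+k(\sup\psi-P\psi)+k'(P\psi-\inf\psi).
\end{equation}
Applying this to $\psi^T$ and letting $T\uparrow\tau$ extends it to every bounded
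$\psi$ which is constant on $(\tau,\infty)$.

\emph{Step 2: the case of equality.} Let $\psi=\psi_{k,\lambda}$. It is bounded and
constant on $(\tau,\infty)$. By \eqref{inv}, $P\psi=0$, $w_\psi=w$ and
$\mu_\psi(t)=\int_0^twS^{-2}\dd P$. The identity \eqref{three} holds for $\psi$, with
finite terms. For $x<y$, the bound $w\ge w(y)$ on $(x,y)$ gives
\[
\psi(y)-\psi(x)\ge\frac{w(x)-w(y)}{S(x)}\ge0 .
\]
So $\psi$ is nondecreasing, $\inf\psi=-w(0+)$ and $\sup\psi=\mu_\psi(\infty)$.

The first term in \eqref{three} is now $\sigma_*^2$. The measure $\mathrm d\mu_\psi$
is carried by $\{A>k\}$, so the second term is $k\sup\psi$. On $\{v_k>\lambda\}$ we
have $w=\lambda=w(0+)$, so the third term is $-k'\inf\psi$. Thus \eqref{key} is an
equality for $\psi_{k,\lambda}$. If $\sigma_*>0$, then $\dot P\psi_{k,\lambda}>0$ and
equality also holds for $\psi^*$. Comparing this equality with \eqref{key} proves (a).

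\emph{Step 3: the constants.} Let $\Gamma(k,\lambda)=\int(v_k-\lambda)^+\dd C$. This
function is continuous on $(0,\infty)\times[0,\infty)$ and nonincreasing in each
argument. It is strictly decreasing in $\lambda$ where it is positive, and tends to
$0$ as $\lambda\to\infty$. By (R.1), $\Gamma(0+,0)>0$. Let $k_0$ be the unique root
of $\Gamma(k,0)=k$.

The equation $\Gamma(k,\lambda)=k$ has a solution $\lambda(k)>0$ exactly when
$k<k_0$. The solution is unique, continuous and decreasing in $k$, and tends to $0$
as $k\uparrow k_0$. Along this curve $\sigma_*$ is positive, continuous and
nonincreasing, and $\sigma_*^2\le\lambda(k)\Gamma(k,0)\to0$ as $k\uparrow k_0$. So
$k/\sigma_*$ increases strictly and continuously from $0$ to $\infty$, and
\eqref{kl} has exactly one solution.

For this solution $k'=k=\kappa\sigma_*$, and \eqref{key} becomes
\[
\dot P\psi\le\sigma_*\{\sigma(\psi)+\kappa\osc\psi\},
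\]
with equality at $\psi^*$. Hence $L(\kappa)\ge1/\sigma_*=\kappa/k$. The functions
$(\psi^*)^T/\dot P(\psi^*)^T$ are feasible and attain this bound as $T\uparrow\tau$.
Their images under $R$ tend to $R\psi^*$ in $\mathcal H$. This proves (b).\qed

\subsection{Proof of Theorem \ref{T4}}\label{A5}

Only Steps 1 and 5 of Appendix \ref{A2} depend on the family. Condition (R.4)
implies (R.3), with $\ld$ continuous and strictly increasing.

\emph{Proof of \eqref{rich}.} Fix $\kappa>0$ and take $\psi^*$ from Theorem
\ref{T3}(b). Choose a rational $T<\tau$ such that the normalized version of
$(\psi^*)^T$ is as close to optimal as we wish. Both $(\psi^*)^T$ and $\ld^T$ are
nondecreasing, and $\ld^T$ is centred and nonconstant. Let $c$ be the supremum of
$(\psi^*)^T$ on $\{\ld^T<0\}$, and put $f=(\psi^*)^T-c$. Then $f\ld^T\ge0$ and
$\inf f\le0\le\sup f$. Also $\ld^T>0$ on $(T,\infty)$.

Approximate $f$ in $L^2(P)$ by a function $f_1$ with values in $[\inf f,\sup f]$,
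with $f_1\ld^T\ge0$, and with $f_1=f$ on $(T,\infty)$. On $(0,T]$ we take $f_1$
continuous, with compact support in $(0,T)\setminus\{\ld=0\}$.

One of the two escorts, say $\theta$, differs from $\theta_0$. Suppose that
$\theta>\theta_0$; the other case is symmetric. For $\alpha$ near $\theta_0$, the
function
\[
\log r_\alpha(x)=\int_\alpha^\theta\partial_s\log p_s(x)\dd s
\]
is strictly increasing in $x$. Put $r=r_{\theta_0}$ and
$r_*=S_\theta(T)/S(T)=E[r(X)\mid X>T]$, so that $r_*>r(T)$. There is thus a
continuous $W_1\ge0$ with $W_1(r^T)\ld^T=f_1$ whose support is a compact subset of
\[
O=(r(x_1),r(x_2))\cup(r',\infty),
\]
for some $0<x_1<x_2<T$ and $r(T)<r'<r_*$. By mollification and Riemann sums, $W_1$
is a uniform limit of functions $W$ allowed in $\mathcal D_s$ and supported in $O$.
The corresponding scores $\psi_{\theta_0}$ tend to $f_1$ uniformly.

Fix such a $W$. For $\alpha$ near $\theta_0$, $\psi_\alpha$ vanishes on
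$(0,x_1]\cup[x_2,T]$, by the monotonicity of $r_\alpha$ and its continuity in
$\alpha$. On $[x_1,x_2]$ it is $C^2$ in $(\alpha,x)$, and its value on $(T,\infty)$
is $C^1$ in $\alpha$. Hence $\alpha\mapsto\psi_\alpha$ is Lipschitz for
$\|\cdot\|_{\mathbf v}$ near $\theta_0$. For fixed $T$, the functionals $\sigma$ and
$\dot P$ are continuous in $L^2(P)$, and $\osc f_1\le\osc f$. Close enough
approximations are therefore regular members, and they come arbitrarily close to
$L(\kappa)$.

\emph{The maximizer solves \eqref{ee}.} For every member of $\mathcal D_s$, $\phi'$
and $W$ are bounded, and
\begin{align*}
\partial_\alpha\{\phi'(r_\alpha)p_\theta\}&=-W(r_\alpha)\,\partial_\alpha p_\alpha,\\
\partial_\alpha\{r_\alpha\phi'(r_\alpha)-\phi(r_\alpha)\}&=-W(r_\alpha)\,\partial_\alpha\log p_\alpha .
\end{align*}
The same identities hold at the merged point, with $S_\theta(T)$ and $S_\alpha(T)$
in place of the densities. The measure $\Ph$ has finite support, and
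$\alpha\mapsto\partial_\alpha p_\alpha$ is continuous in $L^1$. By Fubini's theorem,
$J$ is $C^1$ with $J'(\alpha)=(\Ph-P_\alpha)\psi_\alpha$.

For the selected member, $J'=(\widehat D\psi_{\at})\,\Xi$. The factor is positive for
large $n$, because
\[
\frac{\dot P\psi_{\theta_0}}{\widehat D\psi_{\at}}=\dot P\ph+O(B\eta)\to1,\qquad
\dot P\psi_{\theta_0}=P\big[W(r^T_{\theta_0})(\ld^T)^2\big]\ge0 .
\]
By \eqref{Xi}, with probability tending to one, $J'$ is positive at the left end of
$\mathcal U_n$ and negative at the right end. Every maximizer is then interior, and
is a zero of $\Xi$.\qed

\end{document}
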